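# A Counting Proof of the Convergence Bound for Federated Learning with Compressed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ding et al. bound the optimality gap of federated learning (FL) when each client withholds some coordinates of its gradient. Their bound concerns noiseless full-batch updates with step size $1/L$, an $L$-smooth strongly convex loss, and a growth condition on the sample gradients. We give a shorter proof with the same constants. We view the server as filling in the missing entries of a table of gradients, so that the aggregation error is bounded by counting those entries. One argument covers both aggregation rules that appear in the original analysis. The proof requires the rate factor $A$ to be at most 1, a condition that the original proof uses but its statement omits. This is the exact range of $A$ in which the bound is always valid: for every value above 1 we give a counterexample, and we prove a corrected bound for that case.

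**Keywords:** federated learning (FL); gradient compression; convergence rate; inexact gradient descent

## 1 Introduction

A client in federated learning (FL) can save uplink bandwidth, and reveal less about its data, by sending only part of its gradient. Ding et al. [1] design such a scheme for wireless networks. Their resource allocation rests on one result, Theorem 1 of Ref. [1], which bounds the training loss in terms of the number of withheld gradient entries. This paper simplifies the proof of that result.

Two lines of earlier work are relevant.

1) Gradient descent with errors: Friedlander and Schmidt [2] combine a descent inequality with the Polyak–Łojasiewicz inequality (see also Ref. [3]). Ajalloeian and Stich [4] treat errors with both a relative and an absolute part. These arguments need a bound on the gradient error as input. Section 3.1 of Ref. [2] obtains one by splitting the error into a reweighted sum over retained samples and a sum over omitted samples, and then applying the triangle inequality repeatedly. Chen et al. [5] prove a bound of the form studied here for wireless packet loss. Eqs. (20)–(22) of Ref. [1] carry out the splitting for every coordinate, and then relax the resulting quadratic factor to a linear one.

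2) Missing updates in FL: Wang and Xu [6] observe that averaging over the active clients amounts to substituting their mean for each absent client. They use this to bound the error under a pairwise similarity assumption. Zhou et al. [7] study coordinate masks through the smallest number of clients that cover a parameter.

We apply the substitution idea of Ref. [6] to single entries of the sample gradients. The error estimate, which is the long part of the proof in Ref. [1], then reduces to a count. The descent and Polyak–Łojasiewicz steps are the standard ones of Refs. [2–4], and we prove them for completeness. Our contributions are:

• We prove the bound of Ref. [1], with its constants and under its assumptions, whenever its rate factor satisfies $A\le 1$. The proof needs no splitting of the error, no reweighting identity, no quadratic-to-linear relaxation and no second derivatives. It covers both aggregation rules used in Ref. [1].

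• We show that the statement printed in Ref. [1], which has no restriction on $A$, fails for every value $A>1$, and we correct it in that range. All later uses of the bound in Ref. [1] assume $A<1$, so they lie within the range proved here.

Section 2 sets up the model, and Section 3 contains the whole proof. Section 4 draws consequences for the choice of masks, Section 5 treats $A>1$, and Section 6 concludes.

## 2 System Model and Problem Formulation

### 2.1 Federated Learning Model

There are $N$ clients. Client $i$ holds $K_i$ samples, and $K=\sum_i K_i$. We number all samples by $n=1,\dots,K$ and write $f_n:\mathbb R^M\to\mathbb R$ for the differentiable loss of sample $n$. The global loss is

$$F(\boldsymbol w)=\frac1K\sum_{n=1}^K f_n(\boldsymbol w). \tag{1}$$

### 2.2 Compression and Aggregation Model

Client $i$ has a mask $\boldsymbol u_i\in\{0,1\}^M$ and sends coordinate $m$ exactly when $u_{i,m}=1$. At round $j$, consider the $K\times M$ table whose $n$-th row is $\boldsymbol a_n=\nabla f_n(\boldsymbol w^j)$. Call an entry *missing* if the owner of its sample withholds its coordinate. The number of missing entries is

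$$S=\sum_{m=1}^M\sum_{i=1}^N K_i(1-u_{i,m}). \tag{2}$$

The server performs the update

$$\boldsymbol w^{j+1}=\boldsymbol w^j-\eta\,\boldsymbol d, \tag{3}$$

where $\boldsymbol d$ is formed by one of two rules.

1) Rule Z: $d_m$ is the sum of the non-missing entries of column $m$, divided by $K$.

2) Rule R: $d_m$ is the mean of the non-missing entries of column $m$, or 0 if there are none.

Eq. (13) of Ref. [1] defines the iteration by Rule Z, while Eq. (20) there passes to Rule R. We therefore treat both. As in Theorem 1 of Ref. [1], the iteration uses full batches and contains no artificial noise.

### 2.3 Problem Formulation

Let $\boldsymbol w^*$ minimize $F$. The task is to bound the gap $\Delta_t=F(\boldsymbol w^t)-F(\boldsymbol w^*)$ after $t$ updates in terms of $S$.

## 3 Analysis of FL Convergence Rate

We keep the labels of Ref. [1] for the assumptions. Its assumption A3, that $F$ is twice continuously differentiable, is not needed.

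• A1: $\nabla F$ is $L$-Lipschitz.

• A2: $F$ is $\mu$-strongly convex with $\mu>0$.

• A4: There are $\delta_1,\delta_2\ge0$ such that $\|\nabla f_n(\boldsymbol w^j)\|^2\le\delta_1+\delta_2\|\nabla F(\boldsymbol w^j)\|^2$ for all $n$ and $j$.

Define

$$\theta=\frac{4\delta_2S}{K},\qquad A=1-\frac{\mu}{L}(1-\theta),\qquad C=\frac{2\delta_1S}{LK}. \tag{4}$$

This $A$ is the rate factor of Ref. [1]. It is nonnegative because $\mu\le L$, and $A\le1$ is equivalent to $\theta\le1$.

**Theorem 1:** Assume A1, A2 and A4, and let $\eta=1/L$. If $A\le1$, then under either rule and for every $t\ge1$,

$$\Delta_t\le A^t\Delta_0+C\,(1+A+\dots+A^{t-1}). \tag{5}$$

For $A\ne1$ the sum equals $(A^t-1)/(A-1)$, so Eq. (5) is Eq. (17) of Ref. [1], where $t=j+1$ counts the updates.

*Proof.* Fix a round $j$. Put $\boldsymbol g=\nabla F(\boldsymbol w^j)$ and $G=\sqrt{\delta_1+\delta_2\|\boldsymbol g\|^2}$.

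1) Count the missing entries. Overwrite each missing entry in column $m$ by 0 under Rule Z, or by $d_m$ under Rule R. Call the new rows $\boldsymbol b_n$. Then $\boldsymbol g$ is the mean of the $\boldsymbol a_n$, and $\boldsymbol d$ is the mean of the $\boldsymbol b_n$.

By A4, all original entries lie in $[-G,G]$. So do the inserted ones, since each is zero or a mean of original entries. The two tables thus differ in at most $S$ places, and by at most $2G$ in each. Convexity of $\|\cdot\|^2$ gives

$$\|\boldsymbol g-\boldsymbol d\|^2\le\frac1K\sum_{n=1}^K\|\boldsymbol a_n-\boldsymbol b_n\|^2\le\frac{4G^2S}{K}=2LC+\theta\|\boldsymbol g\|^2. \tag{6}$$

2) Complete the square. For any $\boldsymbol v$, the remainder

$$F(\boldsymbol w^j+\boldsymbol v)-F(\boldsymbol w^j)-\boldsymbol g^T\boldsymbol v=\int_0^1\big(\nabla F(\boldsymbol w^j+\tau\boldsymbol v)-\boldsymbol g\big)^T\boldsymbol v\,d\tau$$

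is at least $\frac\mu2\|\boldsymbol v\|^2$ by A2 and at most $\frac L2\|\boldsymbol v\|^2$ by A1. Equivalently,

$$\frac{\|\boldsymbol g+\mu\boldsymbol v\|^2-\|\boldsymbol g\|^2}{2\mu}\le F(\boldsymbol w^j+\boldsymbol v)-F(\boldsymbol w^j)\le\frac{\|\boldsymbol g+L\boldsymbol v\|^2-\|\boldsymbol g\|^2}{2L}. \tag{7}$$

The left inequality at $\boldsymbol v=\boldsymbol w^*-\boldsymbol w^j$ gives $\|\boldsymbol g\|^2\ge2\mu\Delta_j$. The right inequality at $\boldsymbol v=-\boldsymbol d/L$, together with Eq. (6), gives

$$\Delta_{j+1}\le\Delta_j-\frac{1-\theta}{2L}\|\boldsymbol g\|^2+C. \tag{8}$$

Since $\theta\le1$, we obtain $\Delta_{j+1}\le A\Delta_j+C$. As $A\ge0$, induction yields Eq. (5). ∎

## 4 Optimization of Training Loss

When $A<1$, letting $t\to\infty$ in Eq. (5) gives

$$\limsup_{t\to\infty}\Delta_t\le\frac{C}{1-A}=\frac{2\delta_1S}{\mu(K-4\delta_2S)}. \tag{9}$$

The right side is nondecreasing in $S$. Under either rule, minimizing $S$ therefore minimizes this bound, which is the reduction used in Section 4 of Ref. [1].

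For Rule Z alone, step 1 can be replaced by one application of the Cauchy–Schwarz inequality, with a better constant. Let $p_m$ be the fraction of missing entries in column $m$, and let $p=\max_m p_m$. The quantity $1-p$ is a sample-weighted analogue of the coverage index of Ref. [7].

**Proposition 1:** Assume A1, A2 and A4, let $\eta=1/L$, and use Rule Z. If $\delta_2p\le1$, then Eq. (5) holds with $A$ replaced by $1-\frac{\mu}{L}(1-\delta_2p)$ and $C$ replaced by $\delta_1p/(2L)$.

*Proof.* The difference $g_m-d_m$ is $1/K$ times the sum of the $Kp_m$ missing entries of column $m$. Hence $(g_m-d_m)^2\le\frac{p}{K}\sum_n a_{n,m}^2$. Summing over $m$ and using A4 gives $\|\boldsymbol g-\boldsymbol d\|^2\le pG^2$. Now repeat step 2 with $p$ in place of $4S/K$. ∎

Since $4S/K=4\sum_m p_m\ge p$, Proposition 1 implies Theorem 1 for Rule Z. When the missing entries are spread evenly over the columns, $p$ is smaller than $4S/K$ by a factor of $4M$.

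## 5 Counterexample and Analysis

The proof of Theorem 1 uses $A\le1$ once, to insert a lower bound on $\|\boldsymbol g\|^2$ into Eq. (8). The passage from Eq. (24) to Eq. (26) in Ref. [1] needs the same sign condition. No other proof can remove it.

**Proposition 2:** For every $\alpha>1$, there is an instance that satisfies A1, A2 and A4, has a quadratic loss $F$ (so A3 also holds), and has $A=\alpha$, for which Eq. (5) with $\eta=1/L$ fails under both rules at every $t\ge1$.

*Proof.* Set $c=2\alpha+2$ and $\mu=(\alpha-1)/(2c^2-1)\in(0,1)$. Take $M=2$ and two clients with one sample each:

$$f_1(\boldsymbol w)=\tfrac12\big(c\,w_1^2+\mu w_2^2\big),\qquad f_2(\boldsymbol w)=\tfrac12\big((2-c)\,w_1^2+\mu w_2^2\big). \tag{10}$$

The loss $f_2$ is not convex, which the assumptions allow. We have $F(\boldsymbol w)=\frac12(w_1^2+\mu w_2^2)$, so A1 and A2 hold with $L=1$. Since $c\ge1$ and $|2-c|\le c$, A4 holds with $\delta_1=0$ and $\delta_2=c^2$.

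Choose $\boldsymbol u_1=(1,1)$ and $\boldsymbol u_2=(0,1)$. Then $S=1$, $K=2$, $C=0$ and $A=1+\mu(2c^2-1)=\alpha$.

Start from $\boldsymbol w^0=(1,0)$. The second coordinate stays zero. Each update multiplies the first coordinate by $1-c/2=-\alpha$ under Rule Z, and by $1-c=-(2\alpha+1)$ under Rule R. In both cases $\Delta_t\ge\alpha^{2t}\Delta_0>A^t\Delta_0$. ∎

The correction for $A>1$ is to bound $\|\boldsymbol g\|^2$ from above, as is done in Section 3.1 of Ref. [2].

**Proposition 3:** Assume A1, A2 and A4, and let $\eta=1/L$. If $A>1$, then under either rule Eq. (5) holds with $A$ replaced by $\theta$.

*Proof.* Eqs. (6)–(8) do not depend on the size of $A$. The right inequality of Eq. (7) at $\boldsymbol v=-\boldsymbol g/L$, together with $F\ge F(\boldsymbol w^*)$, gives $\|\boldsymbol g\|^2\le2L\Delta_j$. Since $\theta>1$, Eq. (8) yields $\Delta_{j+1}\le\theta\Delta_j+C$, and induction finishes the argument. ∎

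## 6 Conclusions

Both aggregation rules of Ref. [1] average a table of gradients in which $S$ entries have been overwritten, each changing by at most $2G$. This count and a completed square prove the convergence bound of Ref. [1] under A1, A2 and A4 with $\eta=1/L$, for all $A\le1$. For each $A>1$ the printed bound can fail, and it becomes valid when $A$ is replaced by $4\delta_2S/K$.
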